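\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{{\bf Counting the specific heat peaks in the retrieval phase of the spherical Hopfield model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We follow one sample of the spherical Hopfield network with quartic interaction, storing $\alpha N$ Gaussian patterns ($\alpha\neq1$), through a compact temperature interval inside its equilibrium retrieval phase. The limiting free energy is analytic there. We prove that, with probability tending to one, the sample nevertheless undergoes $(L+o(1))\sqrt{2\ln N/\pi}$ rounded first-order transitions between stored patterns. Here $L$ is the increment of $\operatorname{arcosh}(\sqrt q/m)$, and $m,q$ are the replica symmetric order parameters. A typical transition has a latent heat of order $\sqrt N$ and produces a peak of finite height in the specific heat per neuron. We find the shape of the peaks and show that their normalized heights follow an exponential law. Hence the specific heat converges at each temperature of the phase, while its maximum over every interval diverges.
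\end{abstract}

\section{Introduction}

Mean-field theory describes a disordered system by its limiting free energy, whereas an experiment heats or cools a single sample. In spin glasses, a small change of temperature can reorganize the equilibrium state of that sample. The usual explanation is that the free energies of different states cross, each crossing being a small first-order transition \cite{KM,RY}. Rigorous results on this temperature chaos, such as \cite{CP,BSZ,AL}, compare two fixed temperatures. They do not say how many crossings lie in between, or what trace the crossings leave in a thermodynamic quantity.

The same questions arise for neural networks. The limiting free energy of the Hopfield model with Ising neurons has recently been determined \cite{CCM,Ali}. By symmetry, however, this limit cannot tell the retrieval states apart, and the choice between them is made by sub-extensive terms. That choice has been studied at fixed temperature \cite{BG,BEN}. The work closest to ours is that of Bovier and Mason \cite{BM}. By an extreme value analysis they showed that one pattern dominates when the number $p$ of patterns grows with $p^2\ln p/N\to0$.

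Boll\'e, Nieuwenhuizen, P\'erez Castillo and Verbeiren \cite{BNPV} introduced a spherical Hopfield model in which a quartic term makes retrieval possible at extensive load. Assuming one condensed pattern, they found a replica symmetric retrieval phase with smooth order parameters. Here we ask what the specific heat curve of one sample looks like in that phase. We prove, for Gaussian patterns and loads $\alpha\ne1$, that on compact temperature intervals it is the replica symmetric curve plus a diverging number of narrow peaks. Each peak marks a change of the condensed pattern. We obtain the number of peaks, their shape and the law of their heights. We know of no earlier asymptotic count of such transitions for a microscopic disordered Hamiltonian.

Two features of this model make the calculation possible without a small-load assumption. The quartic term isolates the patterns from each other, while the noise inside each retrieval state stays essentially quadratic. The free energy of state $\mu$ is therefore governed by one resolvent matrix element. As functions of temperature, these elements behave like $p$ independent copies of a stationary Gaussian process.

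Section 2 recalls the model and states the result. Section 3 computes the free energy, energy and specific heat of each retrieval state. Section 4 counts the transitions, and section 5 contains some concluding remarks.

\section{The model and its retrieval phase}

Fix $\alpha,u>0$ and let $p=\lfloor\alpha N\rfloor$. The $\xi_i^\mu$ are independent standard Gaussians, and the neurons satisfy $\sum_i\sigma_i^2=N$. Put $x=\sigma/\sqrt N$ and $y_\mu=\xi^\mu/\sqrt N$, and let $Y$ be the matrix with rows $y_\mu$. The Hamiltonian of \cite{BNPV}, where $u$ is called $u_0$, is
\begin{equation}
\cH(x)=-\frac N2\,x\cdot Jx-\frac{Nu}4\sum_{\mu=1}^pm_\mu^4\,,\qquad m_\mu=y_\mu\cdot x\,,
\end{equation}
where $J$ is $Y^{\mathsf T}Y$ with its diagonal set to zero. Let $\Omega_\mu$ be the part of the unit sphere on which $|m_\mu|$ is the largest overlap, and let $dx$ be the uniform probability measure. With $\beta=1/T$, define
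\[
Z_\mu=\int_{\Omega_\mu}e^{-\beta\cH}dx\,,\qquad Z=\sum_\mu Z_\mu\,,\qquad \cC_N(T)=\frac{\beta^2}N\,\partial_\beta^2\ln Z\,.
\]
Thus $\cC_N$ is the specific heat per neuron. State $\mu$ has Gibbs weight $Z_\mu/Z$ and mean energy $-\partial_\beta\ln Z_\mu$. We call the pattern with the largest weight \emph{dominant}.

It is convenient to write the solution of \cite{BNPV} in one variable $s\ge\sqrt\alpha$. Let
\begin{equation}
\begin{gathered}
\lambda(s)=1+s+\frac\alpha s\,,\qquad \varphi(s)=\psi(s)-\frac{\beta s^2}{4u}\,,\\
\psi(s)=\frac12\Big[\beta\lambda(s)-1-\ln\big(\beta(1+s)\big)+\alpha\ln\Big(1+\frac1s\Big)-\frac\alpha s\Big]\,,
\end{gathered}
\end{equation}
and $s_0=\max(\sqrt\alpha,T-1)$. The value $\psi(s_0)$ belongs to the spin-glass or paramagnetic solution. The equilibrium retrieval phase is the set of temperatures at which $\max_{s\ge s_0}\varphi(s)>\psi(s_0)$. For $s\ge s_0$,
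\[
T[\varphi(s)-\psi(s_0)]=\frac12\int_{\sqrt\alpha}^s\Big(1-\frac\alpha{r^2}\Big)\Big(1-\frac T{1+r}\Big)_+dr-\frac{s^2}{4u}\,.
\]
The right side is non-increasing in $T$, so the phase is an interval $(0,T_c)$. Setting $T=0$ shows that it is non-empty exactly when $\alpha<(8u/27)^2$.

The derivative $\varphi'$ has the sign of $-P$, where
\[
P(s)=s^4+(1-u)s^3+u(T-1)s^2+u\alpha s-u\alpha(T-1)\,,\qquad P(s_0)>0\,.
\]
By Descartes' rule, $P$ has at most two positive roots if $T\le1$. If $T>1$ it has at most three, one of which lies in $(0,s_0)$. For $T<T_c$ there are therefore exactly two roots beyond $s_0$, both simple. The larger one, $s_*(T)$, is the unique maximizer of $\varphi$ on $[s_0,\infty)$, and $\varphi''(s_*)<0$. It is analytic in $T$, and $s_*'<0$ because $\partial_TP>0$. The order parameters of \cite{BNPV} are
\begin{equation}\label{mq}
q=1-\frac T{1+s_*}\,,\qquad m^2=\frac{s_*}u=q\Big(1-\frac\alpha{s_*^2}\Big)\,,\qquad m>0\,.
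\end{equation}
Write $\varphi_*(\beta)=\varphi(s_*)$, so that $\cC(T)=\beta^2\varphi_*''(\beta)$ is the replica symmetric specific heat. Finally, put
\begin{equation}
\begin{gathered}
\tau(T)=\operatorname{artanh}\frac{\sqrt\alpha}{s_*}=\operatorname{arcosh}\frac{\sqrt q}m\,,\\
a(T)=\frac{m\sqrt q}{\sqrt2\,(1-q)}\,,\qquad \bar h(T)=\big[Ta(T)\tau'(T)\big]^2 .
\end{gathered}
\end{equation}
Note that $\tau'>0$.

\begin{theorem}
Let $0<\alpha<(8u/27)^2$, $\alpha\ne1$, and $I=[T_-,T_+]$ with $0<T_-<T_+<T_c$. With probability tending to one as $N\to\infty$, the dominant pattern is unique on $I$ except at finitely many temperatures $T_1<\dots<T_n$, where it changes, and (a) and (b) below hold.

(a) The $n+1$ successive dominant patterns are all different. At distance at least $N^{-2/5}$ from all the $T_j$, the dominant pattern has weight at least $1-\exp(-N^{1/50})$.

(b) Let $\Delta E_j$ be the difference of the mean energies of the two states that are exchanged at $T_j$, and let $h_j=(\Delta E_j)^2/(4NT_j^2)$. Uniformly in $T\in I$,
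\begin{equation}\label{peaks}
\cC_N(T)=\cC(T)+\sum_{j=1}^nh_j\sech^2\Big(\sqrt{Nh_j}\;\frac{T-T_j}{T_j}\Big)+o(1)\,.
\end{equation}

(c) Moreover, for every $z\ge0$, in probability,
\begin{equation}\label{count}
\frac{\#\{j:\ h_j>z\,\bar h(T_j)\}}{\sqrt{2\ln N/\pi}}\ \longrightarrow\ e^{-z}\,\big[\tau(T_+)-\tau(T_-)\big]\,.
\end{equation}
The case $z=0$ gives the number $n$ of transitions.
\end{theorem}

\begin{corollary}
Under the same assumptions, $\cC_N(T)\to\cC(T)$ for each fixed $T\in(0,T_c)$, but $\max_I\cC_N\to\infty$, both in probability.
\end{corollary}

The condition $\alpha\neq1$ is needed only for a quoted eigenvalue estimate. It is automatic for $u\le27/8$, and in particular for the value $u=1$ used in \cite{BNPV}.

\section{Thermodynamics of the retrieval states}

The letters $c,C$ denote positive constants. We write $A\prec a_N$, or $A=O_\prec(a_N)$, if for every $\epsilon>0$ there is $c>0$ such that $\P(|A|>N^\epsilon a_N)\le e^{-N^c}$ for large $N$. Such estimates hold simultaneously for all pattern indices. By a net argument they also hold simultaneously for all parameter values in a compact interval.

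We often use the Landau--Kolmogorov interpolation inequality in the following form. If a function on a fixed interval is $O_\prec(N^{-\theta})$, and its derivatives of each order are bounded uniformly in $N$, then each derivative is also $O_\prec(N^{-\theta})$.

Let $\rho$ be the Marchenko--Pastur limit of the spectral distribution of $Y^{\mathsf T}Y-\alpha$. Its upper edge is $\lambda_+=\lambda(\sqrt\alpha)$, and for $s>\sqrt\alpha$
\begin{equation}\label{MP}
\int\frac{\rho(dz)}{\lambda(s)-z}=\frac1{1+s}\,,\qquad
2\psi(s)=\beta\lambda(s)-1-\int\ln\big[\beta(\lambda(s)-z)\big]\rho(dz)\,.
\end{equation}
We use two results from the literature.
\begin{itemize}
\item Rigidity \cite[Theorem 2.10]{BEKYY}. For $\alpha\ne1$ and $\epsilon>0$, with probability tending to one, every non-zero eigenvalue of $Y^{\mathsf T}Y$ is within $N^{-2/3+\epsilon}$ of the corresponding Marchenko--Pastur quantile.
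\item Strong approximation \cite{KMT}. The partial sums $S_k$ of i.i.d.\ centred variables with unit variance and an exponential moment can be coupled to a Brownian motion $W$ so that $\P(\max_{k\le N}|S_k-W(k)|>C\ln N+z)\le Ce^{-cz}$.
\end{itemize}

Below, $\lambda=\lambda(s)$ ranges over a compact interval in $(\lambda_+,\infty)$, and $\lambda_1$ is a fixed number between $\lambda_+$ and that interval. Define
\[
R(\lambda)=(\lambda-J)^{-1},\qquad K_{\mu\nu}(\lambda)=y_\mu\cdot R(\lambda)y_\nu\,.
\]
Let $G_1,G_2,\dots$ be independent smooth centred Gaussian processes with covariance $\sech(\tau-\tau')$.

\begin{lemma}\label{L1}
With probability at least $1-e^{-cN}$, $\|Y\|\le2+\sqrt\alpha$ and $J\le\lambda_1$. Moreover,
\begin{equation}\label{loc}
\frac1N\ln\det(\lambda-J)-\int\ln(\lambda-z)\rho(dz)\prec N^{-1/2},\qquad
K_{\mu\nu}-\frac{\delta_{\mu\nu}}s\prec N^{-1/2}.
\end{equation}
There is a deterministic function $\kappa_N(\lambda)=1/s+O_\prec(N^{-1/2})$, with bounded derivatives, for which the following holds. Put
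\begin{equation}\label{X}
X_\mu(\tau)=\sqrt{\frac N2}\,\frac{s^2}{(1+s)\cosh\tau}\,\big[K_{\mu\mu}-\kappa_N\big](\lambda(s))\,,\qquad s=\sqrt\alpha\coth\tau\,.
\end{equation}
Then any $k\le\ln N$ of the $X_\mu$ can be coupled to $k$ of the $G_\mu$ so that $\|X_\mu-G_\mu\|_\infty\prec N^{-1/2}$.
\end{lemma}

We set all $X_\mu=0$ off the first event of the lemma, and otherwise work on that event. By interpolation, \eqref{loc} may be differentiated in $\lambda$, and $X_\mu''\prec1$.

\begin{proof}
Let $Q_J$ and $Q$ be the quantile functions on $(0,1)$ of the spectrum of $J$ and of $\rho$. The diagonal entries of $Y^{\mathsf T}Y$ are $\alpha+O_\prec(N^{-1/2})$. Rigidity thus gives $J\le\lambda_++o(1)$ and $\|Q_J-Q\|_2\le N^{-1/2+\epsilon}$ with probability tending to one.

The set $\|Y\|\le2+\sqrt\alpha$ has probability at least $1-e^{-N/2}$, and on it $Y\mapsto J$ is $C$-Lipschitz in the Frobenius norm. Also $\|Q_J-Q_{J'}\|_2\le N^{-1/2}\|J-J'\|_F$ by the Hoffman--Wielandt inequality. Gaussian concentration now gives the first assertion and $\|Q_J-Q\|_2\prec N^{-1/2}$, hence the first estimate in \eqref{loc}. With $f_\lambda(z)=1/(\lambda-\min(z,\lambda_1))$, it also gives
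\begin{equation}\label{chi}
\int_0^1f_\lambda(Q_J)-\chi_N\prec\frac1N\,,\qquad
\chi_N:=\E\int_0^1f_\lambda(Q_J)=\frac1{1+s}+O_\prec(N^{-1/2})\,.
\end{equation}
We take $\kappa_N=\chi_N/(1-\chi_N)$.

Let $S$ be a set of at most $\ln N$ patterns, $Y_S$ the corresponding rows, and $J^S$ the coupling matrix of the other patterns. Then $J-J^S-Y_S^{\mathsf T}Y_S$ is diagonal with norm $O_\prec(1/N)$. The above estimates hold for $J^S$ as well, and by interlacing \eqref{chi} holds with the same $\chi_N$.

Let $B=Y_S(\lambda-J^S)^{-1}Y_S^{\mathsf T}$. Since $Y_S$ is independent of $J^S$, concentration of Gaussian quadratic forms gives $\|B-\chi_N\|\prec N^{-1/2}$. The Woodbury identity gives $K_{SS}=(1-B)^{-1}-1+O_\prec(1/N)$. Therefore
\begin{equation}\label{KB}
K_{SS}-\kappa_N=\frac{(1+s)^2}{s^2}\,(B-\chi_N)+O_\prec(1/N)\,,
\end{equation}
which proves the second estimate in \eqref{loc}.

For $\mu\in S$, the coordinates $g_{\mu i}$ of $\xi^\mu$ in an ordered eigenbasis of $J^S$ are independent standard Gaussians, independent of $J^S$. Apply the strong approximation to $(g_{\mu i}^2-1)/\sqrt2$. As $f_\lambda$ is bounded and monotone, summation by parts yields
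\[
\sqrt{N/2}\,(B_{\mu\mu}-\chi_N)=\int_0^1f_\lambda(Q_{J^S})\,dW_\mu+O_\prec(N^{-1/2})\,.
\]
The Brownian motions $W_\mu$ are independent of each other and of $J^S$. Replacing $Q_{J^S}$ by $Q$ makes a conditionally Gaussian error with standard deviation $O_\prec(N^{-1/2})$. This is uniform in $\lambda$, since the integrals are $C\|W_\mu\|_\infty$-Lipschitz in $\lambda$. By \eqref{MP} and partial fractions, the resulting process has covariance
\[
\int\frac{\rho(dz)}{(\lambda(s)-z)(\lambda(s')-z)}
=\frac{(1-\alpha/(ss'))^{-1}}{(1+s)(1+s')}
=\frac{\cosh\tau\cosh\tau'}{(1+s)(1+s')}\sech(\tau-\tau')\,.
\]
Together with \eqref{KB}, this gives the coupling.
\end{proof}

Next we justify the assumption of one condensed pattern. For small $\delta>0$ let
\[
\cA_\mu=\{x:\ |um_\mu^2-s_*|\le\delta,\ \ um_\nu^2\le\delta\text{ for all }\nu\ne\mu\}\subset\Omega_\mu\,.
\]

\begin{lemma}\label{L2}
With probability at least $1-e^{-N^c}$, for all $T\in I$, the integral of $e^{-\beta\cH}$ outside $\bigcup_\mu\cA_\mu$ is at most $e^{N(\varphi_*-c)}$.
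\end{lemma}

\begin{proof}
Fix a large integer $k$. Given $x$, let $S$ index the $k$ largest $m_\nu^2$, and let $s_1\ge s_2$ be the two largest values of $um_\nu^2$. Let $r$ be $s_1$ rounded up to a multiple of $1/k$. Since $\sum m_\nu^2\le C$,
\begin{equation}\label{split}
\frac u4\sum_\nu m_\nu^4\le\frac r2\sum_{\nu\in S}m_\nu^2-\frac{r^2+s_2^2}{4u}+\frac Ck\,.
\end{equation}
There are only polynomially many pairs $(S,r)$. For each of them put $s=\max(r,s_0)+1/k$ and $A=\beta(\lambda(s)-J-rY_S^{\mathsf T}Y_S)$. By \eqref{loc}, $rK_{SS}=r/s+o(1)$ with $r/s<1$. So $A$ is positive definite and $\ln\det A=\ln\det[\beta(\lambda(s)-J)]+O(1)$. From $e^{-z}\le1/(ez)$ we get
\[
\int e^{-Nx\cdot Ax/2}dx\le e^{-N/2}\int(x\cdot Ax)^{-N/2}dx=e^{-N/2}(\det A)^{-1/2}.
\]
By \eqref{MP} and \eqref{split}, the configurations with given $(S,r)$ contribute at most
\[
\exp N\big[\Theta(r)+C/k+o(1)\big]\,,\qquad \Theta(r)=\psi(\max(r,s_0))-\frac{\beta r^2}{4u}\,.
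\]
Those with $s_2>\delta$ carry a further factor $e^{-N\beta\delta^2/4u}$. For $T<T_c$, the continuous function $\Theta$ attains its maximum $\varphi_*$ on $[0,\infty)$ only at $s_*$. Outside $\bigcup\cA_\mu$ we have $|s_1-s_*|>\delta$ or $s_2>\delta$. Taking $k$ large proves the lemma, uniformly on the compact interval $I$.
\end{proof}

\begin{lemma}\label{L3}
There is a random function $\varphi_N(\beta)$, not depending on $\mu$, such that uniformly in $\mu$ and $T\in I$
\begin{equation}\label{main}
\ln Z_\mu=N\varphi_N(\beta)+\sqrt N\,a(T)\,X_\mu(\tau(T))+\mathcal E_\mu(\beta)\,,
\end{equation}
where $\mathcal E_\mu\prec1$ and $\mathcal E_\mu'\prec N^{1/2-1/9}$. Furthermore $N^{-1}\partial_\beta^2\ln Z_\mu-\varphi_*''\prec N^{-1/9}$.
\end{lemma}

\begin{proof}
Fix $1/\beta_0\in I$ and let $|\beta-\beta_0|\le N^{-1/2}$. In the first three steps, $s_*$, $q$ and $\cA_\mu$ are taken at $\beta_0$. Lemma \ref{L2} still applies, because $|\cH|\le CN$. Choose $\delta$ so small that $r>s_0$ and $\varphi''(r)\le-c$ for $|r-s_*|\le3\delta$.

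\emph{Step 1: a Gaussian representation.} We linearize the condensed quartic term by
\[
e^{\beta Num_\mu^4/4}=\sqrt{\frac{\beta N}{4\pi u}}\int e^{\beta N(rm_\mu^2/2-r^2/4u)}\,dr\,.
\]
On $\cA_\mu$, restricting to $|r-s_*|\le2\delta$ makes a relative error $e^{-cN}$. For such $r$, the equation $rK_{\mu\mu}(\lambda)=1$ has a solution $\lambda=\lambda_\mu(r)=\lambda(r)+O_\prec(N^{-1/2})$. It is the top eigenvalue of $J+ry_\mu y_\mu^{\mathsf T}$, with eigenvector $v=Ry_\mu/|Ry_\mu|$. By \eqref{loc},
\[
|Ry_\mu|^2=-K_{\mu\mu}'=(r^2-\alpha)^{-1}+O_\prec(N^{-1/2})\,,
\]
and so
\begin{equation}\label{v}
(y_\mu\cdot v)^2=1-\frac\alpha{r^2}+O_\prec(N^{-1/2})\,,\qquad y_\nu\cdot v\prec N^{-1/2}\quad(\nu\ne\mu)\,.
\end{equation}

Let $A$ now denote the restriction of $\beta(\lambda-J-ry_\mu y_\mu^{\mathsf T})$ to $v^\perp$. By interlacing, its eigenvalues lie in $[c,C]$. Differentiating $\det(z-J)(1-rK_{\mu\mu}(z))$ at $z=\lambda$ gives
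\[
\det A=\beta^{N-1}r|Ry_\mu|^2\det(\lambda-J)\,.
\]
Let $\gamma$ be the centred Gaussian measure on $v^\perp$ with covariance $(NA)^{-1}$. Write $x=\pm(tv+w)$ with $w\in v^\perp$ and $t=\sqrt{1-|w|^2}$. The surface element is $dw/t$. Thus
\begin{equation}\label{rep}
\int_{\cA_\mu}e^{-\beta\cH}dx=\big(1+O(e^{-cN})\big)\,C_N\,\beta\int_{s_*-2\delta}^{s_*+2\delta}\frac{e^{NF_\mu(r,\beta)}\;\Xi(r,\beta)}{\sqrt r\,|Ry_\mu|}\,dr\,.
\end{equation}
Here $C_N$ depends only on $N$ and $u$, $\ln C_N=O(\ln N)$, and
\begin{gather*}
F_\mu=\frac{\beta\lambda_\mu(r)-1}2-\frac1{2N}\ln\det\big[\beta(\lambda_\mu(r)-J)\big]-\frac{\beta r^2}{4u}\,,\\
\Xi=\E_\gamma\big[t^{-1}e^{U};\ |w|<1,\ tv+w\in\cA_\mu\big]\,,\qquad U=\frac{\beta uN}4\sum_{\nu\ne\mu}m_\nu^4\,.
\end{gather*}
By \eqref{loc}, $F_\mu-\varphi\prec N^{-1/2}$ together with its derivatives. So $F_\mu(\cdot,\beta)$ is uniformly concave, and its maximum $\Phi_\mu(\beta)$ is attained at $s_*+O_\prec(N^{-1/2})$.

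\emph{Step 2: a bound for the non-condensed patterns.} On $\cA_\mu$, \eqref{v} gives $|y_\nu\cdot w|\le\delta_1:=2\sqrt{\delta/u}$ for $\nu\ne\mu$. Let $\Upsilon(z)$ equal $z^4$ on $[-\delta_1,\delta_1]$ and continue along the tangents outside. It is convex, $\Upsilon(z)\le\min(z^4,2\delta_1^2z^2)$, and on $\cA_\mu$
\[
U\le O_\prec(1)+2\beta uN\sum_\nu\Upsilon(y_\nu\cdot w)\,.
\]
Under $\gamma$, the vector $Yw$ has covariance at most $C_0/N$ times the identity, with $C_0$ independent of small $\delta$. The mean of a convex function of a centred Gaussian vector increases with the covariance. Hence, with $g$ a standard Gaussian,
\[
\E_\gamma\exp\Big[12\beta uN\sum_\nu\Upsilon(y_\nu\cdot w)\Big]\le\Big(\E\exp\big[12\beta uN\Upsilon(g\sqrt{C_0/N})\big]\Big)^p\le\Big(1+\frac CN\Big)^p.
\]
The last step uses $e^z\le1+ze^z$. The exponent is at most $Cg^4/N$ and, for small $\delta$, at most $g^2/4$.

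Further, $|w|^2$ has a density bounded by $CN$, as two of its components already do. So $\E_\gamma[t^{-3/2};|w|<1]\le CN$. By H\"older's inequality with exponents $3/2,6,6$, any set $\mathcal B\subset v^\perp$ contributes at most
\begin{equation}\label{holder}
e^{O_\prec(1)}\,\gamma(\mathcal B)^{1/6}
\end{equation}
to $\Xi$. In particular $\Xi\le e^{O_\prec(1)}$.

\emph{Step 3: Laplace's method.} Let $|r-s_*|\le N^{-2/5}$. By interlacing and \eqref{loc},
\[
\E_\gamma|w|^2=N^{-1}\operatorname{tr}A^{-1}=1-q+O(N^{-2/5})\,.
\]
Let $\tilde U$ be $U$ with $t$ replaced by $\sqrt q$. It is a quartic polynomial in $w$. Its mean is $O_\prec(1)$, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}_\gamma\tilde U\prec1/N$.

By the standard tail bound for Gaussian polynomials, outside a set of $\gamma$-measure $\exp(-N^{1/30})$ the variables $\tilde U$, $|w|^2$ and all $y_\nu\cdot w$ are within $N^{-2/5}$ of their means. There $t=\sqrt q+O(N^{-2/5})$, and $tv+w\in\cA_\mu$ by \eqref{mq} and \eqref{v}. The triangle inequality in $\ell^4$ also gives $U-\tilde U\prec N^{-2/5}$ there. The exceptional set is negligible by \eqref{holder}. Consequently
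\[
\ln\Xi=\E_\gamma\tilde U-\tfrac12\ln q+O_\prec(N^{-2/5})\,.
\]
Now $\E_\gamma\tilde U$ is $\beta/N$ times a sum over $\nu\ne\mu$ of a fixed polynomial in $\sqrt N\,y_\nu\cdot v$ and $N\operatorname{Var}_\gamma(y_\nu\cdot w)$. These quantities and their derivatives in $r$ and $\beta$ are $O_\prec(1)$. For the first this follows from \eqref{loc}, and for the second from the bounds on the spectrum of $A$. So $\ln\Xi$ is constant up to $O_\prec(N^{-2/5})$ on the present range of $r$ and $\beta$. The same is true of $\beta$, $\sqrt r|Ry_\mu|$ and $\partial_r^2F_\mu$.

The remaining values of $r$ contribute a fraction $e^{-cN^{1/5}}$ of \eqref{rep}, by concavity and Step 2. The set $\Omega_\mu\setminus\cA_\mu$ is negligible by Lemma \ref{L2}. We conclude that
\begin{equation}\label{sharp}
\ln Z_\mu(\beta)=N\Phi_\mu(\beta)+\omega_\mu(\beta_0)+O(N^{-1/3})\,,\qquad\omega_\mu(\beta_0)\prec1\,.
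\end{equation}

\emph{Step 4: derivatives.} Let $\langle\cdot\rangle_\mu$ be the Gibbs average on $\Omega_\mu$ at $\beta_0$. For $|\theta|\le1$, \eqref{sharp} gives
\[
\Big\langle\exp\Big[-\theta\,\frac{\cH+N\Phi_\mu'(\beta_0)}{\sqrt N}\Big]\Big\rangle_\mu=e^{\theta^2\varphi_*''(\beta_0)/2}+O(N^{-1/3})\,.
\]
The left side is a Laplace transform bounded on $[-1,1]$, so its third derivative is bounded on $[-\frac12,\frac12]$. Finite differences with step $N^{-1/9}$ show that the first two derivatives of the two sides agree at $\theta=0$ up to $O(N^{-1/9})$. This proves the last assertion of the lemma, and also
\[
\partial_\beta\ln Z_\mu=N\Phi_\mu'+O(N^{1/2-1/9})\,.
\]

It remains to expand $\Phi_\mu$, now with $s_*$ and $q$ taken at $\beta$. Define $\lambda_0$ and $F_0$ like $\lambda_\mu$ and $F_\mu$, with $\kappa_N$ in place of $K_{\mu\mu}$. Put $\varphi_N(\beta)=F_0(s_*,\beta)$. Up to errors $O_\prec(1/N)$ we have $\Phi_\mu=F_\mu(s_*,\beta)$ and, at $r=s_*$,
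\[
\lambda_\mu-\lambda_0=(s_*^2-\alpha)\,[K_{\mu\mu}-\kappa_N](\lambda(s_*))\,,\qquad F_\mu-F_0=\frac{\beta q}2(\lambda_\mu-\lambda_0)\,.
\]
With \eqref{mq} and \eqref{X}, this reads $\Phi_\mu=\varphi_N+N^{-1/2}aX_\mu+O_\prec(1/N)$. The terms have bounded derivatives of each order in $\beta$, so the relation may be differentiated. The lemma follows.
\end{proof}

\section{Statistics of the transitions}

By \eqref{main}, the dominant pattern is essentially the one with the largest $X_\mu$. We first study the same competition for $G_1,\dots,G_p$ on the interval $\tau(I)$, whose length we call $L$. The largest process at a point is the \emph{leader}, and a point where the leader changes is a \emph{crossing}. At a crossing $t_j$, the slope of $\max_\mu G_\mu$ jumps by an amount $D_j$.

Let $\mathsf n$ and $\mathsf N$ be the standard normal density and distribution function. Define
\[
p\,(1-\mathsf N(b))=1\,,\qquad\ell=b-\frac{\ln b}{2b}\,,\qquad\epsilon=\frac1{100}\,,\qquad\eta=N^{-\epsilon}.
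\]
Then $b\sim\sqrt{2\ln N}$, and $p(1-\mathsf N(b-z/b))\sim e^z$ for $z=O(\ln b)$. We use Rice's formula and Borell's inequality \cite{AW}. Since $G(t)$ and $G'(t)$ are independent standard Gaussians, they give
\begin{equation}\label{tail}
\P\Big(\max_{[0,l]}G>z\Big)\le1-\mathsf N(z)+\frac l{2\pi}e^{-z^2/2},\qquad\P(\|G\|_{C^2}>z)\le Ce^{-cz^2}.
\end{equation}

\begin{lemma}\label{L4}
The following hold with probability tending to one.

(i) All $\|G_\mu\|_{C^2}\le Cb$, and $\max_\mu G_\mu\ge\ell+1/b$ everywhere.

(ii) The crossings are at least $2\eta^2$ from each other and from the endpoints, and $D_j\ge\eta$. The leader at $t$ is ahead by at least $\eta^2\min(1,\min_j|t-t_j|)$. Within $\eta^2$ of a crossing, its two processes exceed all others by $\eta^2$.

(iii) No process regains the lead after losing it.

Moreover, for $\theta\ge0$, the number $n(\theta)$ of crossings with $D_j>\theta$ satisfies
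\begin{equation}\label{lln}
n(\theta)/b\to Le^{-\theta^2/4}/\sqrt\pi\quad\text{in probability}.
\end{equation}
\end{lemma}

\begin{proof}
(i) The norm bound follows from \eqref{tail}. At each point of a grid of mesh $b^{-3}$, the maximum is below $\ell+2/b$ with probability at most $e^{-c\sqrt b}$. Between grid points it varies by at most $Cb^{-2}$.

(ii) Consider the following three events, each at some point $t$ with $G_\mu(t)\ge\ell$:
\begin{enumerate}
\item another process has both its value and its slope within $\eta$ of those of $G_\mu$;
\item two other processes have values within $\eta$ of $G_\mu(t)$;
\item $t$ is an endpoint, and one other process has a value within $\eta$ of $G_\mu(t)$.
\end{enumerate}
By (i), the first two events persist at the nearest point of a grid of mesh $\eta$, with $Cb\eta$ and $\ell-1/b$ in place of $\eta$ and $\ell$. Since $p\,\mathsf n(\ell-2/b)\le b^C$, each grid point has probability at most $b^C\eta^2$. All three events therefore have probability at most $b^C\eta\to0$, and we exclude them.

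At a crossing, $D_j>\eta$ and every third process is lower by $\eta$. With (i) and the exclusion of the third event, this gives all of (ii) except the bound on the lead. Suppose that the leader $G_\mu$ exceeds $G_\nu$ by $d<\eta^2$ at $t$. Move in the direction in which $G_\mu-G_\nu$ decreases. It decreases at rate at least $\eta$, and neither an endpoint nor a third process is met before it vanishes. So there is a crossing within $d/\eta$ of $t$, which gives the bound.

We prove \eqref{lln} next. Let $D$ be a centred Gaussian of variance 2. Apply Rice's formula to the zeros of $G_1-G_2$, weighted by the probability that the other processes are lower:
\begin{equation}\label{rice}
\E\,n(\theta)=\binom p2L\,\E\big[|D|;|D|>\theta\big]\int\mathsf n^2\,\mathsf N^{p-2}
=\frac L{\sqrt\pi}\,e^{-\theta^2/4}\;\E\max_\mu G_\mu(t)\,.
\end{equation}
The second equality is an integration by parts, and the last factor is $(1+o(1))b$. For a cosine covariance, this is the classical count of the edges of a Gaussian polygon \cite{RS}.

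To show concentration, cut the interval into cells of length $\zeta/b$, with $\zeta>0$ fixed. Let $I_i(\theta)$ indicate that cell $i$ contains a crossing with $D_j>\theta$. For a cell $[t,t+\zeta/b]$,
\[
G_\mu(t+\zeta/b)=\sech(\zeta/b)\,G_\mu(t)+\tanh(\zeta/b)\,g_\mu\,,
\]
where the $g_\mu$ are standard Gaussians independent of the values at $t$. The gap between the two largest values at $t$, multiplied by $b$, converges to a unit exponential variable. So the runner-up overtakes the leader with limiting probability $\E(1-e^{-\zeta D_+})=\zeta/\sqrt\pi+O(\zeta^2)$. Comparison with \eqref{rice} gives
\begin{equation}\label{cells}
\E\Big|n(\theta)-\sum_iI_i(\theta)\Big|\le\E\Big[n(0)-\sum_iI_i(0)\Big]\le(C\zeta+o(1))\,b\,.
\end{equation}

Fix $z>0$. Call a process visible in a cell if it exceeds $b-z/b$ somewhere in that cell. By \eqref{tail}, this has probability $O(1/p)$. Suppose that two cells are at least a fixed distance $d>0$ apart. For $t,t'$ in these cells, $G(t)+G(t')$ has variance at most $2+2\sech d<4$. By Borell's inequality, a process is visible in both cells with probability $o(1/p)$.

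Thus, with probability $1-o(1)$, no process is visible in both cells. The numbers visible in just one of them are asymptotically independent Poisson variables. Given these numbers, the corresponding paths are independent. Hence the two families of visible paths are asymptotically independent in total variation.

These paths determine $I_i(\theta)$ if $\max_\mu G_\mu>b-z/b$ throughout the cell. To see that this is likely, write
\begin{equation}\label{regr}
G_\mu(t')=G_\mu(t)\sech(t'-t)+V_{\mu,t}(t')\,.
\end{equation}
The process $V_{\mu,t}$ is independent of all values at $t$, it vanishes at $t$, and its $C^2$ norm has Gaussian tails. The leader at the left end of the cell therefore stays at $b+O(1/b)$ throughout the cell, in probability. Letting $N\to\infty$ and then $z\to\infty$ shows that the covariance of the two indicators tends to zero, uniformly over cells at distance at least $d$. As $d$ is arbitrary, $\operatorname{Var}\sum_iI_i(\theta)=o(b^2)$. Letting $\zeta\to0$ in \eqref{cells} proves \eqref{lln}.

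(iii) On the grid of mesh $b^{-3}$, the expected number of pairs $(\mu,t)$ with $G_\mu(t)\ge\ell$ is $O(b^{7/2})$. With probability tending to one, all these pairs satisfy
\[
\|V_{\mu,t}\|_{C^2}\le\ln b\,,\qquad G_\mu(t)\le b+4\ln b/b\,.
\]
By (i), every process that ever leads belongs to such a pair. If $G_\mu(t')\ge\ell$, then \eqref{regr} gives
\[
cb\,(t'-t)^2\le5\ln b/b+|t'-t|\ln b\,,
\]
so that $|t'-t|\le C\ln b/b$. It also gives $G_\mu''=-b+O(\ln b)$ at all distances $O(\ln b/b)$ from $t$.

Suppose that $G_\mu$ loses the lead to $G_\nu$ at $t_j$ and leads again at $t'>t_j$. Then $t'-t_j=O(\ln b/b)$, and the derivative of $G_\nu-G_\mu$ vanishes somewhere in $(t_j,t')$. Its second derivative there is $O(\ln b)$, so $D_j=O(\ln^2b/b)$. By \eqref{rice}, the expected number of such crossings is $O(\ln^4b/b)\to0$.
\end{proof}

Lemma \ref{L1} couples only $\ln N$ of the $X_\mu$ at a time. This suffices, because far fewer than $\ln N$ of them ever reach the level $\ell$. Write $\hat X=(X-\ell)_+$.

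\begin{lemma}\label{L5}
Let $\mathcal G_N$ be a permutation invariant set of $p$-tuples of continuous functions that contains $(G_\mu)$ with probability tending to one. Then, with probability tending to one, there is $(g_\mu)\in\mathcal G_N$ with $\max_\mu\|\hat X_\mu-\hat g_\mu\|_\infty\le N^{-1/2+2\epsilon}$.
\end{lemma}

\begin{proof}
Define a distance between finite families of functions as follows. Truncate each member as above, pad both families with zero functions, and minimize the largest sup-norm difference over all matchings. For two $p$-tuples no padding is needed, because truncated functions are non-negative. Let
\[
\Psi=\big(1-N^{1/2-2\epsilon}\operatorname{dist}(\cdot,\mathcal G_N)\big)_+\,.
\]
It suffices to prove $\E\Psi(X)-\E\Psi(G)\to0$.

For a set $S$ of indices, let $X_S$ be the corresponding subfamily. Inclusion--exclusion gives
\[
\Psi(X)=\sum_S\tilde\Psi(X_S)\,,\qquad\tilde\Psi(X_S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\Psi(X_{S'})\,.
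\]
We have $|\tilde\Psi(X_S)|\le2^{|S|}$, and $\tilde\Psi(X_S)=0$ unless $\hat X_\mu\neq0$ for all $\mu\in S$. Let $M$ be the number of $\mu$ with $\hat X_\mu\ne0$, and let $k=\lfloor\ln N\rfloor$. By \eqref{tail},
\[
\Lambda:=p\,\P(\max G>\ell-1/b)=O(b^{3/2})=o(k)\,.
\]

Dropping the terms with $|S|>k$ makes no error if $M\le k$. Otherwise the error is at most $1+\sum_{j\le k}2^j\binom Mj\le2\cdot3^k\binom Mk$. By exchangeability and Lemma \ref{L1}, its mean is at most
\[
2\cdot3^k\big(\Lambda^k/k!+p^ke^{-N^c}\big)\to0\,.
\]
The same holds for $G$.

For $|S|=j\le k$, couple $X_S$ to $G_S$ within $N^{-1/2+\epsilon}$, except on an event of probability $e^{-N^c}$. When the coupling succeeds, $|\tilde\Psi(X_S)-\tilde\Psi(G_S)|\le2^jN^{-\epsilon}$. Both terms then vanish unless each of the $j$ Gaussian processes exceeds $\ell-1/b$ somewhere. Summing over $S$ bounds the remaining difference of expectations by $N^{-\epsilon}e^{2\Lambda}+o(1)\to0$.
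\end{proof}

\begin{proof}[Proof of the Theorem]
Fix $z\ge0$ and a small $\delta>0$. Let $\mathcal G_N$ consist of the tuples that satisfy (i)--(iii) of Lemma \ref{L4}, and satisfy \eqref{lln} up to an error $\delta$ for $\theta=(2\sqrt z\pm\delta)_+$. Take $(g_\mu)$ from Lemma \ref{L5}, with crossings $t_1<\dots<t_n$ and leaders $\mu_0,\dots,\mu_n$. The temperatures with $|\tau(T)-t_j|\le N^{-1/2+5\epsilon}$ form the $j$-th window. The windows are disjoint and avoid the endpoints of $I$.

Outside the windows and at their edges, (i) and (ii) show that the appropriate $X_{\mu_j}$ exceeds every other $X_\nu$ by $\frac12N^{-1/2+3\epsilon}$. By Lemma \ref{L3},
\begin{equation}\label{dom}
Z_{\mu_j}/Z_\nu\ge\exp(cN^{3\epsilon})\,.
\end{equation}
Inside the $j$-th window, both $\mu_{j-1}$ and $\mu_j$ satisfy this bound against all other patterns.

Within $\eta^2$ of $t_j$, the functions $g_{\mu_{j-1}}$ and $g_{\mu_j}$ exceed $\ell+1/(2b)$. So they are within $N^{-1/2+2\epsilon}$ of $X_{\mu_{j-1}}$ and $X_{\mu_j}$ there. All four second derivatives are $O_\prec(1)$. Finite differences with step $N^{-1/4}$ give, throughout the window,
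\[
X_{\mu_j}'-X_{\mu_{j-1}}'=D_j+O(N^{-1/5})\,,\qquad X_{\mu_j}-X_{\mu_{j-1}}=O(N^{-2/5})\,.
\]
Put $\Gamma_j=\ln(Z_{\mu_j}/Z_{\mu_{j-1}})$. Since $D_j\ge N^{-1/100}$, Lemma \ref{L3} yields in the window
\begin{equation}\label{slope}
\frac{d\Gamma_j}{dT}=\sqrt N\,a(T)\,\tau'(T)\,D_j\,\big(1+O(N^{-1/10})\big)\,.
\end{equation}
By \eqref{dom} and \eqref{slope}, $\Gamma_j$ has exactly one zero $T_j$ in the window. With (iii), this proves (a).

The latent heat is $\Delta E_j=T_j^2\,\Gamma_j'(T_j)$, and hence
\[
h_j=\bar h(T_j)\,\frac{D_j^2}4\,\big(1+O(N^{-1/10})\big)\,.
\]
The definition of $\mathcal G_N$ now gives (c), as $\delta$ is arbitrary.

Finally, with weights $w_\mu=Z_\mu/Z$,
\[
\cC_N=\frac{\beta^2}N\sum_\mu w_\mu\,\partial_\beta^2\ln Z_\mu+\frac{\beta^2}{2N}\sum_{\mu,\nu}w_\mu w_\nu\Big(\partial_\beta\ln\frac{Z_\mu}{Z_\nu}\Big)^2 .
\]
The first term is $\cC(T)+o(1)$ by Lemma \ref{L3}. As $|\cH|\le CN$, \eqref{dom} shows that the second term is $o(1)$ outside the windows. In the $j$-th window it equals
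\[
\frac{T^2}{4N}\Big(\frac{d\Gamma_j}{dT}\Big)^2\sech^2\frac{\Gamma_j}2+o(1)\,,
\]
the familiar rounding of a transition between two states \cite{BK}. By \eqref{slope}, the prefactor is $h_j$ and the argument is $\sqrt{Nh_j}\,(T-T_j)/T_j$, both up to factors $1+O(N^{-1/10})$. Since $h_j\le Cb^2$, dropping these factors costs $o(1)$. At and beyond the edges of its window, the $j$-th term of \eqref{peaks} is $O(\exp(-cN^{3\epsilon}))$. This proves (b).
\end{proof}

For the Corollary, take the given $T$ as an endpoint of $I$. It then lies outside all windows, so $\cC_N(T)\to\cC(T)$. The divergence of the maximum follows from \eqref{peaks} and \eqref{count}, because $z$ is arbitrary and $\bar h$ is bounded below on $I$.

\section{Conclusions}

Inside its retrieval phase, and for $\alpha\ne1$, a single sample of the spherical Hopfield model passes through a diverging number of different memories as the temperature changes. The transitions have sub-extensive latent heat, so the limiting free energy does not see them. They do appear at leading order in the specific heat. Their density and the mean height of their peaks are fixed by the replica symmetric $m(T)$ and $q(T)$ alone.

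The effect is caused by the non-condensed patterns, since $\tau$ would vanish if $q$ were equal to $m^2$. The number of peaks grows very slowly. For $u=1$, $\alpha=0.05$ and $T=0.2$, the formulas give $\tau'\approx0.23$ and $\bar h\approx0.064$. At accessible sizes one should therefore expect an occasional peak, at a temperature that depends on the sample. We have not treated the endpoints $T=0$ and $T=T_c$, binary patterns, or the time that the Langevin dynamics needs to follow a transition.

\begin{thebibliography}{99}
\bibitem{KM} F. Krzakala and O.C. Martin, \emph{Chaotic temperature dependence in a model of spin glasses}, cond-mat/0203449.
\bibitem{RY} T. Rizzo and H. Yoshino, Phys. Rev. B {\bf 73} (2006) 064416.
\bibitem{CP} W.-K. Chen and D. Panchenko, \emph{Temperature chaos in some spherical mixed $p$-spin models}, arXiv:1608.02478.
\bibitem{BSZ} G. Ben Arous, E. Subag and O. Zeitouni, \emph{Geometry and temperature chaos in mixed spherical spin glasses at low temperature -- the perturbative regime}, arXiv:1804.10573.
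\bibitem{AL} P.M. Aronow and P. Lopatto, \emph{Overlap structure of mixed even $p$-spin models}, arXiv:2609.17442.
\bibitem{CCM} F. Camilli, P. Contucci and E. Mingione, \emph{The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618.
\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.
\bibitem{BG} A. Bovier and V. Gayrard, \emph{Metastates in the Hopfield model in the replica symmetric regime}, cond-mat/9706080.
\bibitem{BEN} A. Bovier, A.C.D. van Enter and B. Niederhauser, \emph{Stochastic symmetry-breaking in a Gaussian Hopfield model}, cond-mat/9807086.
\bibitem{BM} A. Bovier and D.M. Mason, \emph{Extreme value behavior in the Hopfield model}, Ann. Appl. Probab. {\bf 11} (2001) 91.
\bibitem{BNPV} D. Boll\'e, Th.M. Nieuwenhuizen, I. P\'erez Castillo and T. Verbeiren, \emph{A spherical Hopfield model}, cond-mat/0305316.
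\bibitem{BEKYY} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin, \emph{Isotropic local laws for sample covariance and generalized Wigner matrices}, Electron. J. Probab. {\bf 19} (2014), arXiv:1308.5729.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, Z. Wahrsch. Verw. Gebiete {\bf 34} (1976) 33.
\bibitem{AW} J.-M. Aza\"{\i}s and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{RS} A. R\'enyi and R. Sulanke, Z. Wahrsch. Verw. Gebiete {\bf 2} (1963) 75.
\bibitem{BK} C. Borgs and R. Koteck\'y, J. Stat. Phys. {\bf 61} (1990) 79.
\end{thebibliography}

\end{document}
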